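# Optimal Price-Based Algorithms for N-block Convex Optimization with Nonlinear Coupling Constraints

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines, up to logarithmic factors, how many block subproblems are needed to coordinate a separable convex program by prices alone. The problem is

$$
\begin{aligned}
\text{minimize}\quad & f(x)=\sum_{i=1}^N f_i(x_i)\\
\text{subject to}\quad & x_i\in\mathcal X_i,\quad i=1,\dots,N,\\
& Ax=\sum_{i=1}^N A_ix_i=b,\\
& g_j(x)=\sum_{i=1}^N g_{ji}(x_i)\le 0,\quad j=1,\dots,M.
\end{aligned}\tag{1}
$$

The sets $\mathcal X_i\subset\mathbb R^{n_i}$ are nonempty, compact and convex, $\mathcal X$ is their product, and $b\in\mathbb R^m$ with $m+M\ge1$. The functions $f_i$ and $g_{ji}$ are continuous and convex. We assume neither smoothness nor strong convexity. Such problems arise whenever many agents share many resources.

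In Dantzig–Wolfe and dual decomposition [9, 19], a main processor posts multipliers $(\lambda,\mu)$, and worker $i$ returns a point of

$$
\operatorname*{argmin}_{x_i\in\mathcal X_i}\ f_i(x_i)+\lambda^TA_ix_i+\sum_{j=1}^M\mu_jg_{ji}(x_i).\tag{2}
$$

The classical error after $k$ rounds is $O(1/\sqrt k)$ [2, 19]. This cannot be improved if the constraints are numerous and only their values are bounded [15].

The usual remedy adds a proximal term to (2), as in the predictor corrector proximal multiplier method (PCPM) [7] and in [6, 23]. Chen and Liu [8] extend PCPM to (1) with Lipschitz constraints. They also give an asynchronous version, with an $O(1/k)$ rate for linear constraints and strongly convex objectives, and leave its nonlinear extension open. A proximal term changes the worker's task, however. A shortest-path or knapsack routine no longer solves it.

Two recent lines of work keep subproblem (2) and improve the count for affine constraints. Dubois-Taine et al. [10] combine stochastic dual subgradient steps with block-coordinate Frank–Wolfe steps. The papers [5, 16, 17] minimize a Euclidean-Lipschitz convex function over an $\ell_1$ ball at rate $\tilde O(1/k)$. Applied to the dual of (1), these last methods call all $N$ workers in every round. For nonlinear constraints, the Euclidean Lipschitz constant of the dual can also grow like $\sqrt M$.

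We show that Lipschitz continuity of the constraints is enough for the rate $\tilde O(1/k)$, with no proximal term and only one randomly activated worker per iteration. Suppose each coupling constraint is $L$-Lipschitz, $\mathcal X_i$ has diameter $D_i$, and some optimal multiplier has $\ell_1$ norm at most $\Lambda/2$. Then

$$
\tilde O\Big(N+\frac{\Lambda L\sum_{i}D_i}{\epsilon}\Big)\tag{3}
$$

subproblems **in total** give expected accuracy $\epsilon$. Here $\tilde O$ hides logarithms of $N$, $m+M$ and the iteration count. The bound is optimal up to these logarithms. It is needed even on instances whose blocks do not interact, so coupling costs only logarithmic factors in the worst case.

The table compares subproblem counts when $\Lambda$ and the diameters are $O(1)$ and the constraints are averages over the blocks. "Lipschitz" means that each $g_{ji}$ is $O(1/N)$-Lipschitz. "Affine" means that each $A_i\mathcal X_i$ has Euclidean diameter $O(1/N)$.

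| Method | Constraints | Subproblems, up to logarithms |
|---|---|---|
| Multiplicative weights [2] | Lipschitz | $N/\epsilon^2$ |
| **This paper (optimal)** | Lipschitz | $N+\sqrt N/\epsilon$ |
| Two-stage stochastic method [10] | affine | $1/\epsilon^2+N/\epsilon^{2/3}$ |
| [5, 16, 17] applied to the dual | affine | $N/\epsilon$ |
| **This paper (optimal)** | affine | $N+1/\epsilon$ |

The paper [10] measures multipliers and violations in the Euclidean norm. In that norm our affine bound becomes $\tilde O(N+\sqrt m/\epsilon)$.

Section 2 presents the algorithm and its convergence theorem. Section 3 derives the synchronous and asynchronous complexities and matching lower bounds. Section 4 gives applications, and Section 5 discusses limitations. The longer proofs are in the appendices.

## 2 Extending Dual Decomposition to an Õ(1/k) Method

### 2.1 Dual Decomposition

Let $\mathcal L(x,\lambda,\mu)=f(x)+\lambda^T(Ax-b)+\sum_j\mu_jg_j(x)$. Fix $\Lambda>0$ and a nonempty compact convex set $\mathcal M\subset\mathbb R^m\times\mathbb R^M_+$ on which $\|\lambda\|_1+\|\mu\|_1\le\Lambda$. We measure error by $F(x)-F^*$, where

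$$
F(x)=\max_{(\lambda,\mu)\in\mathcal M}\mathcal L(x,\lambda,\mu),\qquad F^*=\min_{x\in\mathcal X}F(x).
$$

By default $\mathcal M$ is the largest such set. Then $F=f+\Lambda\operatorname{viol}$, where
$$\operatorname{viol}(x)=\max\{0,\|Ax-b\|_\infty,g_1(x),\dots,g_M(x)\}.$$
If (1) has optimal value $f^*$ and a saddle point with $\|\lambda^*\|_1+\|\mu^*\|_1\le\Lambda/2$, then $f\ge f^*-\frac\Lambda2\operatorname{viol}$ on $\mathcal X$. It follows that $F^*=f^*$ and

$$
|f(x)-f^*|\le F(x)-F^*,\qquad \operatorname{viol}(x)\le \frac{2}{\Lambda}\big(F(x)-F^*\big).
$$

It is convenient to place the multipliers in a simplex. Put $J=1+2m+M$ and define the $\mathbb R^J$-valued maps

$$
h_i(x_i)=\Lambda\Big(0,\ A_ix_i-\tfrac bN,\ \tfrac bN-A_ix_i,\ g_{1i}(x_i),\dots,g_{Mi}(x_i)\Big),\qquad G_i=f_i\mathbf 1+h_i .
$$

Write $h=\sum_ih_i$ and $G=\sum_iG_i$, and let $h_{ji}$ be coordinate $j$ of $h_i$. A probability vector $p=(p^0,p^+,p^-,p^g)\in\mathbb R^J$ encodes the multipliers $(\lambda,\mu)=\Lambda(p^+-p^-,p^g)$, and $\langle p,G(x)\rangle=\mathcal L(x,\lambda,\mu)$.

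Let $\mathcal P$ be the compact convex set of probability vectors that encode points of $\mathcal M$. We call its elements *prices*. Then $F(x)=\max_{p\in\mathcal P}\langle p,G(x)\rangle$, subproblem (2) minimizes $\langle p,G_i(\cdot)\rangle$, and

$$
d(p):=\sum_{i=1}^N\min_{x_i\in\mathcal X_i}\langle p,G_i(x_i)\rangle\le F^*\qquad(p\in\mathcal P).
$$

Unmarked norms are Euclidean.

### 2.2 Perturbed Price Decomposition for General Constrained Problems

**Assumption 2.1 (Lipschitz Constraints).** A matrix $P=[P_1,\dots,P_N]$ and a number $L>0$ are given. Every $g_j$ and every coordinate of $Ax-b$ changes by at most $L\|P(x-y)\|$ between any $x,y\in\mathcal X$.

The choice $P=I$ is ordinary Lipschitz continuity. If all constraints are affine, one may instead take $P$ to be their coefficient matrix and $L=1$.

**Assumption 2.2 (Random Activation).** The sets $\mathcal A_t\subseteq\{1,\dots,N\}$ of workers that answer the successive prices are independent and identically distributed, with $\pi_i=\Pr(i\in\mathcal A_t)>0$.

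Choose $W>0$ such that, for all $x,z\in\mathcal X$ and every possible value $\mathcal A$ of $\mathcal A_t$,

$$
\Lambda L\,\Big\|\sum_{i\in\mathcal A}\pi_i^{-1}P_i(x_i-z_i)\Big\|\le W.\tag{4}
$$

The algorithm runs in stages of at most $T$ iterations, where $T$ is an integer with

$$
\pi_iT\ge10\log(2N)\quad\text{for all } i.\tag{5}
$$

In particular $T\ge7$ and $JT\ge14$. Set

$$
\ell=\log(JT),\qquad \eta=20\sqrt\ell,\qquad \omega(a)=a\log(JTa)+2a+\frac1{JT},
$$

with $0\log0=0$.

A stage has a fixed reference point $z\in\mathcal X$. The main processor keeps a concave model $\psi_t$, a matrix $B_t\in\mathbb R^{J\times t}$, and the regularizer

$$
R_t(q)=\sum_{j=1}^J\sigma_{tj}\,\omega(q_j),\qquad \sigma_{tj}=\big(W^2+\|\text{row } j\text{ of }B_t\|^2\big)^{1/2}.
$$

Initially $\psi_0=0$ and $B_0$ has no columns. Below, $\xi$ is a standard Gaussian vector of the appropriate dimension. Iteration $t$ has three steps.

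**(price prediction)**

$$
p_t=\mathbb E_\xi\operatorname*{argmax}_{q\in\mathcal P}\Big\{\psi_{t-1}(q)+\langle q,\,G(z)+\eta B_{t-1}\xi\rangle-\eta R_{t-1}(q)\Big\}.\tag{6}
$$

**(block minimization)** Each worker $i\in\mathcal A_t$ returns a solution $x_i^t$ of (2) at the price $p_t$. The main processor forms

$$
\begin{gathered}
U_t=\sum_{i\in\mathcal A_t}\frac{G_i(x_i^t)-G_i(z_i)}{\pi_i},\qquad
u_t=\sum_{i\in\mathcal A_t}\frac{h_i(x_i^t)-h_i(z_i)}{\pi_i},\\
v_t=\frac{\Lambda L}{W}\sum_{i\in\mathcal A_t}\frac{P_i(x_i^t-z_i)}{\pi_i}.
\end{gathered}\tag{7}
$$

Thus $\|v_t\|\le1$, and $U_t-u_t$ is a multiple of $\mathbf 1$.

**(model correction)** Let $V_t=[v_1,\dots,v_t]$, and let $C_t$ be the upper triangular Cholesky factor with $C_t^TC_t=I+V_t^TV_t$. Set

$$
\begin{gathered}
\psi_t(q)=\psi_{t-1}(q)+\langle q,G(z)\rangle+\min_{\theta\in[1/2,\,3/2]}\theta\langle q,U_t\rangle,\\
B_t=[u_1,\dots,u_t]\,C_t^{-1}.
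\end{gathered}\tag{8}
$$

The stage ends after $T$ iterations, or earlier if some worker has answered $\lfloor2\pi_iT\rfloor$ times in it. Let $\tau$ be its length. The next reference point $z^+$ is then computed.

**(primal recovery)**

$$
\begin{gathered}
\theta\in\operatorname*{argmin}_{\theta\in[1/2,\,3/2]^\tau}\ \max_{q\in\mathcal P}\Big\{\Big\langle q,\,4T\,G(z)+\sum_{t\le\tau}\theta_tU_t\Big\rangle-\eta R_\tau(q)\Big\},\\
z_i^+=z_i+\frac1{4T\pi_i}\sum_{t\le\tau:\ i\in\mathcal A_t}\theta_t\,(x_i^t-z_i).
\end{gathered}\tag{9}
$$

> **Algorithm 1** (Perturbed Price Decomposition)
> 1. Obtain $z^0$ by solving all $N$ subproblems at one arbitrary price.
> 2. For $s=1,\dots,S$, where $S=\lceil8\log T\rceil$:
>    - set $z=z^{s-1}$, evaluate $G(z)$, and reset $\psi$ and $B$;
>    - repeat (6)–(8) until the stage ends;
>    - set $z^s=z^+$ according to (9).
> 3. Return $z^S$ and the average $\bar p$ of the prices in the last stage.

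Several ingredients are known.

- The estimate $G(z)+U_t$ is that of SVRG [13].
- Formula (6) is an averaged perturbed leader [1] with a prediction term [20]. It is a regularized Steiner point, and its stability argument follows [4], as used for optimization in [16, 17].
- Coordinate-dependent entropy weights appear in [3], and second-order penalties on the comparator appear in [21].
- A constraint matrix is learned during the run, for bilinear games, in [14].

Two further observations drive the proof. First, the weights $\theta_t$ are chosen in hindsight. This freedom cancels the second-order term responsible for the rate $1/\sqrt k$, even though $U_t$ is only a sample. What remains to be paid is the size of the Gaussian perturbation.

Second, the perturbation of a constraint can grow only if that constraint is far from affine on the returned points. In that case averaging those points lowers the constraint value, by Jensen's inequality, and the decrease pays for the growth.

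### 2.3 Convergence Analysis

We begin with three lemmas.

**Lemma 2.1 (Blockwise Linearization).** For every coordinate $j$ and every $y\in\mathcal X$, there is a vector $a$ with $\|a\|\le\Lambda L$ such that

$$
\beta_i(x_i):=h_{ji}(x_i)-h_{ji}(y_i)-\langle a,P_i(x_i-y_i)\rangle\ge0\qquad\text{for all } i \text{ and } x_i\in\mathcal X_i .
$$

Moreover, $\|u_t\|_\infty\le W$, and $\|h(x)-h(y)\|_\infty\le W$ for all $x,y\in\mathcal X$.

*Proof.* The function $H(w)=\min_{x\in\mathcal X}\{h(x)_j+\Lambda L\|w-Px\|\}$ is convex and $\Lambda L$-Lipschitz, and $H(Px)=h(x)_j$ on $\mathcal X$. Take $a\in\partial H(Py)$ and apply the subgradient inequality to points that differ from $y$ in one block.

Taking $y=z$ and using (4) gives $u_{tj}\ge-W$. Taking $y_i=x_i^t$ for $i\in\mathcal A_t$ gives $u_{tj}\le W$. Finally, averaging (4) over $\mathcal A$ gives $\Lambda L\|P(x-y)\|\le W$. ∎

**Lemma 2.2 (The Learned Perturbation).** For every iteration $t$ of a stage, the following hold.

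(i) $B_t=[B_{t-1},w_t]$ and $u_t=B_{t-1}r_t+c_tw_t$, where $c_t\ge1$ and $\|r_t\|^2+c_t^2\le2$.

(ii) For every vector $a$,
$$\sigma_{tj}^2\le W^2+\|a\|^2+\sum_{s\le t}\big(u_{sj}-\langle a,v_s\rangle\big)^2.$$

(iii) $|w_{tj}|\le\sqrt2\,\sigma_{t-1,j}$, and $R_t(q)\ge R_{t-1}(q)+\sum_jq_jw_{tj}^2/\sigma_{t-1,j}$ on $\mathcal P$.

(iv) $0\le R_t(q)\le(\ell+3)\sum_jq_j\sigma_{tj}\le(\ell+3)WT$ on $\mathcal P$. This also holds for $t=0$.

*Proof.* (i) The leading block of $C_t$ is $C_{t-1}$. Let $(r_t,c_t)$ be its last column. This column has squared norm $1+\|v_t\|^2\le2$. Also, $c_t^{-2}$ is the last diagonal entry of $(I+V_t^TV_t)^{-1}$, so it is at most $1$.

(ii) Put $e_s=u_{sj}-\langle a,v_s\rangle$. Row $j$ of $B_t$ equals $(a^T,e^T)O$, where $O=\binom{V_t}{I}C_t^{-1}$ has orthonormal columns.

(iii) By (i), $\|r_t\|\le1$. Hence $|w_{tj}|\le W+\|\text{row } j\text{ of }B_{t-1}\|\le\sqrt2\,\sigma_{t-1,j}$, and
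$$
\sigma_{tj}-\sigma_{t-1,j}=\frac{w_{tj}^2}{\sigma_{tj}+\sigma_{t-1,j}}\ge\frac{w_{tj}^2}{3\sigma_{t-1,j}} .
$$
The inequality $a\log(JTa)\ge a-1/(JT)$ gives $\omega(a)\ge3a$, which proves the claim.

(iv) Part (ii) with $a=0$ gives $W\le\sigma_{tj}\le W\sqrt{T+1}\le WT$. Now use $0\le\omega(a)\le(\ell+2)a+1/(JT)$ on $[0,1]$. ∎

**Lemma 2.3 (Gaussian Estimates).** Let $\varphi\ge0$ be measurable.

(i) If $\varphi\le\Gamma$ and $\|r\|\le1$, then $|\mathbb E\langle r,\xi\rangle\varphi(\xi)|\le\sqrt{6\ell}\,\mathbb E\varphi(\xi)+\Gamma e^{-3\ell}$.

(ii) If $\sup\varphi-\inf\varphi\le\Gamma$ and $\|y\|\le1/(9\sqrt\ell)$, then $\mathbb E\varphi(\xi+y)\le\frac32\,\mathbb E\varphi(\xi)+\Gamma e^{-3\ell}$.

*Proof.* (i) Write $\langle r,\xi\rangle=\|r\|\zeta$ with $\zeta$ standard normal, and split the expectation at $|\zeta|=\sqrt{6\ell}$. The tail satisfies $\mathbb E[|\zeta|;\,|\zeta|>\sqrt{6\ell}]=\sqrt{2/\pi}\,e^{-3\ell}$.

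(ii) After subtracting $\inf\varphi$, we may assume $0\le\varphi\le\Gamma$. The event $\langle y,\xi\rangle>\sqrt{6\ell}\,\|y\|$ has probability at most $e^{-3\ell}$. Outside it, the density of $\mathcal N(y,I)$ relative to $\mathcal N(0,I)$ at the point $\xi+y$ is
$$\exp\big(\langle y,\xi\rangle+\|y\|^2/2\big)\le\exp\big(\sqrt6/9+1/162\big)<3/2.\qquad∎$$

The next two estimates hold for every realization of the activations, and for arbitrary answers $x_i^t\in\mathcal X_i$.

**Proposition 2.4 (Regret without a Second-Order Term).** For every $q\in\mathcal P$,

$$
\psi_\tau(q)-\eta R_\tau(q)\le\sum_{t\le\tau}\langle p_t,G(z)+U_t\rangle+W .
$$

*Proof.* See Appendix A.1. ∎

**Proposition 2.5 (Progress in One Stage).** Let $\kappa=\eta(\ell+3)$. Then $z^+\in\mathcal X$ and

$$
4T\,F(z^+)\le(4T-\tau)F(z)+\sum_{t\le\tau}\langle p_t,G(z)+U_t\rangle+(\kappa^2+2)W .
$$

*Proof.* See Appendix A.2. ∎

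**Theorem 2.6 (Convergence Rate).** Let Assumptions 2.1 and 2.2 hold, and choose $W$ and $T$ to satisfy (4) and (5). After its initialization, Algorithm 1 performs at most $T\lceil8\log T\rceil$ iterations. For an absolute constant $C$,

$$
\mathbb E\big[F(z^S)-F^*\big]\le\frac{C\,W\log^3(JT)}{T}.\tag{10}
$$

The last stage has length $T$ with probability at least $1/2$. Conditional on that event, the expectation of $F^*-d(\bar p)$ satisfies the same bound.

*Proof.* See Appendix A.3. ∎

**Remark.** The expectation in (6) need not be computed exactly. Suppose the workers receive a price $\tilde p_t$, chosen before $\mathcal A_t$, with $\mathbb E\|\tilde p_t-p_t\|_1\le1/T$. If $x$ collects the answers to $\tilde p_t$, Lemma 2.1 gives $\langle p_t,G(x)\rangle\le d(p_t)+W\|\tilde p_t-p_t\|_1$. This adds at most $W$ per stage in Appendix A.3, so (10) remains valid. The mean of $JT^2$ independent maximizers in (6) is accurate enough. The main processor therefore needs to solve only polynomially many explicit convex programs.

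## 3 Applying the Algorithm in Synchronous and Asynchronous Schemes

### 3.1 Complexity Bounds

In the *synchronous* scheme every worker answers every price. In the *asynchronous* scheme one randomly activated worker answers the current price. This is asynchrony in the sense of random activation [22], which differs from the bounded-delay model of [8].

**Corollary 3.1 (Total Number of Subproblems).** Let Assumption 2.1 hold, and let $D_i>0$ bound the diameter of $P_i\mathcal X_i$. The asynchronous scheme with
$$\pi_i=\frac1{2N}+\frac{D_i}{2\sum_lD_l}$$
reaches $\mathbb E[F(z^S)-F^*]\le\epsilon$ with $\tilde O(N+\Lambda L\sum_iD_i/\epsilon)$ block subproblems and block function evaluations.

*Proof.* Condition (4) holds with $W=2\Lambda L\sum_iD_i$, and (5) holds once $T\ge20N\log(2N)$. Apply Theorem 2.6. ∎

**Corollary 3.2 (Blockwise Lipschitz Constants).** Suppose each $g_{ji}$ is $L_i$-Lipschitz, each row of $A_i$ has norm at most $L_i$, and $\mathcal X_i$ has diameter at most $D_i$, where $L_i,D_i>0$. Let the iteration budget $k\ge2$ satisfy $k\min_i\pi_i\ge C\log(2N)\log k$ for a sufficiently large absolute constant $C$.

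(i) The synchronous scheme is deterministic and has error $\tilde O\big(\Lambda\sum_iL_iD_i/k\big)$.

(ii) For any activation probabilities, the asynchronous scheme has expected error

$$
\tilde O\Bigg(\Lambda\sqrt{\sum_{i=1}^N\Big(\frac{L_iD_i}{k_i}\Big)^2}\Bigg),\qquad k_i=\pi_ik .
$$

*Proof.* Take $T=\lfloor k/\lceil8\log k\rceil\rfloor$, and let $P$ be block diagonal. For (i), use the blocks $\sqrt{L_i/D_i}\,I$, with $L^2=\sum_iL_iD_i$ and $W=\Lambda L^2$. For (ii), use the blocks $(\pi_i/D_i)I$, with $L^2=\sum_i(L_iD_i/\pi_i)^2$ and $W=\Lambda L$. In both cases Assumption 2.1 follows from the Cauchy–Schwarz inequality, and (4) is immediate. ∎

With equal blocks, uniform activation and equal work per block, the asynchronous bound is smaller by a factor $\sqrt N$. We show next that this gap is real.

### 3.2 Lower Bounds

**Definition 3.1 (Price-Based Method).** A price-based method knows $f_i$, $A_i$, $b$, $g_{ji}$ and all the constants, but accesses the sets $\mathcal X_i$ only through (2). It may be adaptive and randomized. It must return a point of $\mathcal X$ almost surely on every input, feasible or not, and under every rule for breaking ties in (2).

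**Theorem 3.3 (Optimality).** Take the default set $\mathcal M$, a price-based method with output $x$, and positive numbers $L$, $L_i$, $D_i$. In each case below, the stated bound holds on some feasible instance with $f=0$, only linear equality constraints, and $\operatorname{diam}\mathcal X_i=D_i$. The number of constraints is at most a constant times the total budget.

(i) If the method solves at most $k$ subproblems, then $k\ge N$. On an instance with $A=LI$,
$$F(x)-F^*\ge\frac{\Lambda L\sum_iD_i}{6k}.$$

In the remaining cases, the rows of $A_i$ have norm $L_i$.

(ii) If the method uses $k$ synchronous rounds, then $F(x)-F^*\ge\Lambda\sum_iL_iD_i/(3k)$.

(iii) If it calls each worker $i$ at most $k_i$ times in expectation, then
$$\mathbb E[F(x)-F^*]\ge\frac{\Lambda}{17}\Big(\sum_i(L_iD_i/k_i)^2\Big)^{1/2}.$$

(iv) If it solves at most $k$ subproblems and $L_iD_i=1/N$ for all $i$, then $F(x)-F^*\ge\Lambda\sqrt N/(12k)$.

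*Proof.* See Appendix B. ∎

Part (i) matches Corollary 3.1, including its affine case. Parts (ii) and (iii) match Corollary 3.2. Part (iv) shows that choosing workers adaptively cannot improve the bound $N+\sqrt N/\epsilon$.

## 4 Applications

### 4.1 A Problem on a Graph

The graph problem in [8] has one block per vertex, one block per edge, and the constraints $x_j-x_k-z_{jk}=0$. Each scalar constraint has three coefficients $\pm1$, so $P=I$ and $L=\sqrt3$ are admissible.

Suppose every block lies in a set of diameter $D$. Then $\tilde O(K)$ subproblems per block give expected error $O(\Lambda D/K)$. If $\Lambda$ bounds twice the norm of an optimal multiplier, the expected largest violation is $O(D/K)$, whatever the vertex degrees. Since strong convexity is not needed, this also covers the unsquared network lasso penalty of [11].

### 4.2 Lagrangian Relaxation

Let worker $i$ have a compact, possibly discrete, set of columns, each consisting of a cost and a resource vector. Take $\mathcal X_i$ to be their convex hull. Then (2) is the usual pricing problem of column generation, and the constraints are affine.

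If the resource vectors of worker $i$ have Euclidean diameter $D_i$, the penalized Dantzig–Wolfe relaxation is solved with $\tilde O(N+\Lambda\sum_iD_i/\epsilon)$ pricing calls. For $0$–$1$ resource vectors with at most $s$ ones, $D_i\le\sqrt{2s}$.

For the Euclidean penalty $R\|Ax-b\|$, take $\mathcal M$ to be the ball of radius $R$ and $\Lambda=R\sqrt m$. This gives the Euclidean bound quoted in Section 1.

### 4.3 Nonsmooth Finite Sums

Consider minimizing $\frac1N\sum_i\chi_i(y)$ over $\|y\|_1\le1$, where each $\chi_i$ is convex and $1$-Lipschitz in the Euclidean norm. Give worker $i$ the columns $-\frac1N(\chi_i(y)-\langle s,y\rangle,\ s)$, for $\|y\|_1\le1$ and $s\in\partial\chi_i(y)$, and require the resource vectors to sum to zero.

On the unit $\ell_1$ ball the dual function is $-\frac1N\sum_i\chi_i$. One first-order query to $\chi_i$ solves (2), and $D_i\le2/N$. Rerun Algorithm 1 until its last stage has full length. By Theorem 2.6, this gives expected error $\epsilon$ with $\tilde O(N+1/\epsilon)$ component queries in expectation. Applying [5, 16, 17] to the full sum takes $\tilde O(N/\epsilon)$.

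## 5 Conclusion and Future Works

With Lipschitz coupling constraints, prices alone solve (1) at rate $\tilO(1/k)$. This requires no smoothness, strong convexity or proximal terms, and it holds when one random worker answers each price. The resulting subproblem counts are optimal up to logarithms in both schemes.

The result has limitations. The main processor does far more work than in dual subgradient ascent, so the method suits problems whose subproblems dominate the cost. We have not tested it numerically. It needs the constants of Section 2.2, and its logarithmic factors are not optimized.

Under the bounded delays of [8], one can hold each price until all workers have answered and apply Corollary 3.2(i). We do not prove that the additional gain from random activation survives stale prices.

## References

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

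[2] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

[3] S. Bubeck, N. Devanur, Z. Huang, and R. Niazadeh. Online auctions and multi-scale online learning. *EC*, 2017.

[4] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

[5] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[6] A. Chambolle, M. J. Ehrhardt, P. Richtárik, and C.-B. Schönlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. *SIAM J. Optim.*, 28(4), 2018.

[7] G. Chen and M. Teboulle. A proximal-based decomposition method for convex minimization problems. *Math. Program.*, 64:81–101, 1994.

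[8] R. Chen and A. L. Liu. Distributed and asynchronous algorithms for N-block convex optimization with coupling constraints. arXiv:2103.13560, 2021.

[9] G. B. Dantzig and P. Wolfe. Decomposition principle for linear programs. *Oper. Res.*, 8(1):101–111, 1960.

[10] B. Dubois-Taine, L. Pfeiffer, N. Oudjane, A. Seguret, and F. Bach. Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints. arXiv:2602.06637, 2026.

[11] D. Hallac, J. Leskovec, and S. Boyd. Network lasso: clustering and optimization in large graphs. *KDD*, 2015.

[12] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

[13] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

[14] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

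[15] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 44(4), 2015.

[16] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[17] D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.

[18] V. Mirrokni, R. Paes Leme, A. Vladu, and S. C.-w. Wong. Tight bounds for approximate Carathéodory and beyond. *ICML*, 2017.

[19] A. Nedić and A. Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM J. Optim.*, 19(4), 2009.

[20] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

[21] J. Steinhardt and P. Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. *ICML*, 2014.

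[22] E. Wei and A. Ozdaglar. On the O(1/k) convergence of asynchronous distributed alternating direction method of multipliers. *IEEE GlobalSIP*, 2013.

[23] H. Yu and M. J. Neely. A simple parallel algorithm with an O(1/t) convergence rate for general convex programs. *SIAM J. Optim.*, 27(2):759–783, 2017.

## A Proofs in Section 2.3

### A.1 Proof of Proposition 2.4

In this proof the activations and answers are fixed, and expectations are over Gaussian variables only. Define

$$
\Phi_t=\mathbb E\max_{q\in\mathcal P}\big\{\psi_t(q)+\eta\langle q,B_t\xi\rangle-\eta R_t(q)\big\}.
$$

Then $\Phi_0\le0$, and $\Phi_\tau\ge\psi_\tau(q)-\eta R_\tau(q)$ for every fixed $q$. It therefore suffices to prove

$$
\Phi_t\le\Phi_{t-1}+\langle p_t,G(z)+U_t\rangle+W/T.\tag{11}
$$

Fix $t$, and abbreviate $w=w_t$ and $\sigma_j=\sigma_{t-1,j}$. For $s\in\mathbb R^J$, let

$$
\phi(s)=\max_{q\in\mathcal P}\big\{\psi_{t-1}(q)+\langle q,G(z)+s\rangle-\eta R_{t-1}(q)\big\},
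$$

and define $\hat\phi$ in the same way with $R_t$ in place of $R_{t-1}$.

The maximizers are unique by strict concavity. Both functions are therefore convex and continuously differentiable, and their gradients are the maximizers. Adding a multiple of $\mathbf 1$ to $s$ does not change these gradients. We have $p_t=\mathbb E\nabla\phi(\eta B_{t-1}\xi)$, and we put $\hat p=\mathbb E\nabla\hat\phi(\eta B_t\xi)$.

**Step 1: adding the prediction.** Insert $q=\nabla\phi(\eta B_{t-1}\xi)$ into the definition of $\Phi_{t-1}$. This gives

$$
\mathbb E\phi(\eta B_{t-1}\xi)\le\Phi_{t-1}+\langle p_t,G(z)\rangle.\tag{12}
$$

**Step 2: enlarging the perturbation.** Fix $s$ and let $\bar q=\nabla\phi(s)$. Because $\omega'(0+)=-\infty$, a coordinate of $\bar q$ vanishes only if it vanishes throughout $\mathcal P$. Such coordinates can be ignored.

By first-order optimality, the objective defining $\phi(s)$, evaluated at any $q\in\mathcal P$, is at most

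$$
\phi(s)-\eta\sum_j\sigma_j\Big(q_j\log\frac{q_j}{\bar q_j}-q_j+\bar q_j\Big).
$$

Adding $\langle q,y\rangle$ and maximizing over $q\ge0$ yields

$$
\phi(s+y)\le\phi(s)+\eta\sum_j\sigma_j\bar q_j\big(e^{y_j/(\eta\sigma_j)}-1\big)\qquad(y\in\mathbb R^J).\tag{13}
$$

Let $\zeta$ be standard normal, and define

$$
\delta(s)=\phi(s)-\mathbb E\hat\phi(s+\eta\zeta w),\qquad Q(s)=\sum_j\bar q_jw_j^2/\sigma_j .
$$

By Lemma 2.2(iii), $\hat\phi(s+\eta\zeta w)\le\phi(s+y)$ for $y_j=\eta(\zeta w_j-w_j^2/\sigma_j)$. For this $y$,
$$\mathbb Ee^{y_j/(\eta\sigma_j)}=e^{-w_j^2/(2\sigma_j^2)},\qquad w_j^2/(2\sigma_j^2)\le1.$$
Since $1-e^{-a}\ge a/2$ on $[0,1]$, inequality (13) gives $\delta(s)\ge\eta Q(s)/4$.

In the other direction, Jensen's inequality gives $\mathbb E\hat\phi(s+\eta\zeta w)\ge\hat\phi(s)\ge\phi(s)-\eta\max_{\mathcal P}R_t$. With Lemma 2.2(iv), we obtain for every $s$

$$
0\le\frac\eta4Q(s)\le\delta(s)\le\eta(\ell+3)WT.\tag{14}
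$$

Now take $y=\pm\eta w/2$. Then $|y_j|\le\eta\sigma_j$. Using $e^a-1\le a+a^2$ for $|a|\le1$ in (13), we get
$$\phi(s+y)\le\phi(s)+\langle\bar q,y\rangle+\eta Q(s)/4.$$
The function subtracted from $\phi$ in the definition of $\delta$ is convex. Hence, by (14),

$$
0\le\delta(s+y)\le\delta(s)+\langle\nabla\delta(s),y\rangle+\frac\eta4Q(s)\le2\delta(s)+\langle\nabla\delta(s),y\rangle .
$$

Using both signs gives

$$
|\langle\nabla\delta(s),w\rangle|\le4\delta(s)/\eta.\tag{15}
$$

Observe that $p_t-\hat p=\mathbb E\nabla\delta(\eta B_{t-1}\xi)$, and put
$$\bar\delta=\mathbb E\delta(\eta B_{t-1}\xi)=\mathbb E\phi(\eta B_{t-1}\xi)-\mathbb E\hat\phi(\eta B_t\xi).$$
Gaussian integration by parts, Lemma 2.3(i) and (14) give

$$
\eta\,|\langle p_t-\hat p,B_{t-1}r_t\rangle|
=\big|\mathbb E\langle r_t,\xi\rangle\,\delta(\eta B_{t-1}\xi)\big|
\le\sqrt{6\ell}\,\bar\delta+\eta(\ell+3)WTe^{-3\ell}.
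$$

The coordinates of $p_t-\hat p$ sum to zero, and $u_t=B_{t-1}r_t+c_tw$ with $c_t\le\sqrt2$. Combining the last bound with (15), and using $\ell+3\le JT$, we find

$$
|\langle p_t-\hat p,U_t\rangle|\le\frac{\sqrt{6\ell}+4\sqrt2}{\eta}\,\bar\delta+\frac{W}{J^2T}\le\bar\delta+\frac W{2T}.
$$

Consequently,

$$
\mathbb E\hat\phi(\eta B_t\xi)+\langle\hat p,U_t\rangle\le\mathbb E\phi(\eta B_{t-1}\xi)+\langle p_t,U_t\rangle+\frac W{2T}.\tag{16}
$$

**Step 3: adding the answer with a free weight.** Since a max–min is at most the corresponding min–max,

$$
\Phi_t\le\mathbb E\min_{\theta\in[1/2,\,3/2]}H_\xi(\theta),\qquad H_\xi(\theta):=\hat\phi(\eta B_t\xi+\theta U_t).
$$

Write $a_\pm=\max\{\pm a,0\}$. Every differentiable convex function $H$ satisfies

$$
\min_{[1/2,\,3/2]}H-H(0)=\int_0^{1/2}H'(\theta)_+\,d\theta-\int_0^{3/2}H'(\theta)_-\,d\theta.\tag{17}
$$

Let $Y(\xi)=\langle\nabla\hat\phi(\eta B_t\xi),U_t\rangle$ and $\gamma=(r_t,c_t)$. Since $U_t-B_t\gamma$ is a multiple of $\mathbf 1$, we have
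$$H_\xi'(\theta)=Y(\xi+\theta\gamma/\eta).$$

For $0\le\theta\le3/2$, the shift $\theta\gamma/\eta$ has norm at most $3\sqrt2/(40\sqrt\ell)\le1/(9\sqrt\ell)$. Both $Y_+$ and $Y_-$ have oscillation at most $2\|u_t\|_\infty\le2W$. Apply Lemma 2.3(ii) to $Y_+$, and apply it with the opposite shift to the translate of $Y_-$. This gives

$$
\begin{aligned}
\mathbb EY_+(\xi+\theta\gamma/\eta)&\le\tfrac32\,\mathbb EY_+(\xi)+2We^{-3\ell},\\
\tfrac32\,\mathbb EY_-(\xi+\theta\gamma/\eta)&\ge\mathbb EY_-(\xi)-2We^{-3\ell}.
\end{aligned}
$$

Substitute these bounds into (17), and note that $\mathbb EY(\xi)=\langle\hat p,U_t\rangle$. Then

$$
\Phi_t-\mathbb E\hat\phi(\eta B_t\xi)\le\tfrac34\,\mathbb EY_+-\mathbb EY_-+3We^{-3\ell}\le\langle\hat p,U_t\rangle+\frac W{2T}.\tag{18}
$$

Inequalities (12), (16) and (18) prove (11). ∎

### A.2 Proof of Proposition 2.5

Let $\theta$ be the minimizer in (9), and let $\mathcal V$ be the minimum value. The objective there is continuous, affine in $\theta$ and concave in $q$, and both domains are compact and convex. The minimax theorem and Proposition 2.4 give

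$$
\begin{aligned}
\mathcal V&=\max_{q\in\mathcal P}\big\{(4T-\tau)\langle q,G(z)\rangle+\psi_\tau(q)-\eta R_\tau(q)\big\}\\
&\le(4T-\tau)F(z)+\sum_{t\le\tau}\langle p_t,G(z)+U_t\rangle+W .
\end{aligned}\tag{19}
$$

We next bound $\mathcal V$ from below. Let $\nu_i\le2\pi_iT$ be the number of answers from worker $i$. By (9), $z_i^+=\alpha_{i0}z_i+\sum_{t:\,i\in\mathcal A_t}\alpha_{it}x_i^t$, where the weights sum to one and

$$
\alpha_{it}=\frac{\theta_t}{4T\pi_i}\ge\frac1{8T\pi_i},\qquad
\alpha_{i0}\ge1-\frac{3\nu_i}{8T\pi_i}\ge\frac{\nu_i}{8T\pi_i}.\tag{20}
$$

In particular $z^+\in\mathcal X$. Also,

$$
4T\,G(z)+\sum_{t\le\tau}\theta_tU_t=4T\sum_i\Big[\alpha_{i0}G_i(z_i)+\sum_{t:\,i\in\mathcal A_t}\alpha_{it}G_i(x_i^t)\Big].\tag{21}
$$

Fix a coordinate $j$. Apply Lemma 2.1 at $y=z^+$ to obtain $a$ and the functions $\beta_i\ge0$, and set

$$
E_j=\sum_{t\le\tau}\sum_{i\in\mathcal A_t}\pi_i^{-1}\big(\beta_i(x_i^t)+\beta_i(z_i)\big).
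$$

Expand $h_{ji}$ around $z_i^+$ in (21). The linear terms average to zero. Convexity of the $f_i$ and the bounds (20) then give

$$
\Big(4T\,G(z)+\sum_{t\le\tau}\theta_tU_t\Big)_j\ge4T\,G(z^+)_j+\frac{E_j}2.\tag{22}
$$

The same quantity $E_j$ controls the perturbation. Put $a'=Wa/(\Lambda L)$, so that $\|a'\|\le W$. Then

$$
e_t:=u_{tj}-\langle a',v_t\rangle=\sum_{i\in\mathcal A_t}\pi_i^{-1}\big(\beta_i(x_i^t)-\beta_i(z_i)\big).
$$

The first expression shows that $|e_t|\le2W$, and the second that $\sum_t|e_t|\le E_j$. Lemma 2.2(ii) therefore gives $\sigma_{\tau j}^2\le2W^2+2WE_j$. Hence

$$
\kappa\,\sigma_{\tau j}\le\frac{\sigma_{\tau j}^2}{4W}+\kappa^2W\le\frac{E_j}2+\Big(\kappa^2+\frac12\Big)W.\tag{23}
$$

By Lemma 2.2(iv), $\eta R_\tau(q)\le\kappa\sum_jq_j\sigma_{\tau j}$. Subtract (23) from (22), multiply by $q_j$, sum over $j$, and maximize over $q\in\mathcal P$. The terms $E_j$ cancel, leaving

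$$
\mathcal V\ge4T\,F(z^+)-\Big(\kappa^2+\frac12\Big)W .
$$

Together with (19), this proves the proposition. ∎

### A.3 Proof of Theorem 2.6

Consider one stage and condition on its reference point $z$. The price $p_t$ and the event $\{t\le\tau\}$ are determined before $\mathcal A_t$ is drawn. Since the workers solve (2), the conditional expectation of $\langle p_t,G(z)+U_t\rangle$ is $d(p_t)$. Proposition 2.5 thus gives

$$
4T\,\mathbb E[F(z^+)-F^*]+\mathbb E\sum_{t\le\tau}\big(F^*-d(p_t)\big)\le(4T-\mathbb E\tau)\big(F(z)-F^*\big)+(\kappa^2+2)W.\tag{24}
$$

Both terms on the left are nonnegative.

The stage can end early only if, among $T$ draws, some worker $i$ is activated at least $\lfloor2\pi_iT\rfloor\ge\frac32\pi_iT$ times. By the Chernoff bound and (5), this has probability at most $\sum_ie^{-\pi_iT/10}\le1/2$. Hence $\Pr(\tau=T)\ge1/2$ and $\mathbb E\tau\ge T/2$.

Writing $\varepsilon_s=\mathbb E[F(z^s)-F^*]$, we obtain

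$$
\varepsilon_s\le\frac78\,\varepsilon_{s-1}+\frac{(\kappa^2+2)W}{4T}.
$$

Let $x^*$ minimize $F$, and let $p$ be the initial price. Since $\langle p,G(z^0)-G(x^*)\rangle\le0$, Lemma 2.1 gives

$$
\varepsilon_0\le\max_{q\in\mathcal P}\langle q-p,\,h(z^0)-h(x^*)\rangle\le2W .
$$

Therefore $\varepsilon_s\le2W(7/8)^s+2(\kappa^2+2)W/T$. As $(7/8)^S\le1/T$ and $\kappa^2=400\,\ell(\ell+3)^2$, this proves (10).

Finally, apply (24) to the last stage and keep only the event $\tau=T$ in the sum. Concavity of $d$ gives

$$
\mathbb E\big[F^*-d(\bar p)\mid\tau=T\big]\le8\,\varepsilon_{S-1}+2(\kappa^2+2)W/T,
$$

which has the required order. ∎

## B Proofs in Section 3.2

### B.1 Proof of Theorem 3.3

We use sparsity arguments of the kind found in [12, 15, 18]. Given positive integers $K_i$, let $\mathcal X_i$ be the probability simplex in $\mathbb R^{2K_i}$ scaled by $D_i/\sqrt2$, so that its diameter is $D_i$. Let $x_i^*$ be its barycenter, and set $f=0$ and $b=Ax^*$. Then $F^*=0$ and $F(x)=\Lambda\|A(x-x^*)\|_\infty$. Each worker returns the minimizing vertex of lowest index.

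Almost surely, the output $x_i$ is a convex combination of the vertices returned by worker $i$. To see this, fix a possible collection of returned vertex sets and replace each $\mathcal X_i$ by the convex hull of its set. On the event that exactly this collection is returned, the method runs identically on the smaller instance with the same random bits. Its output must therefore lie in the smaller sets. There are only finitely many collections.

If a worker were never called, we could replace its set by either of two different vertices and reach a contradiction. So the number $\nu_i$ of calls to worker $i$ is at least $1$, and $x_i$ has at most $\nu_i$ nonzero coordinates. In particular, at least $N$ calls are needed.

**(i)** Take $A=LI$, $a_i=kD_i/\sum_lD_l$ and $K_i=\lceil a_i\rceil$. Some block has $1\le\nu_i\le a_i$. For that block, $K_i\le2a_i$ and $x_i$ has a zero coordinate. Hence

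$$
F(x)\ge\frac{\Lambda LD_i}{2\sqrt2\,K_i}\ge\frac{\Lambda L\sum_lD_l}{4\sqrt2\,k}\ge\frac{\Lambda L\sum_lD_l}{6k}.
$$

**(ii)** Take $K_i=k$ and $A_i=L_iI$. At a common price, all workers return vertices with the same index. After $k$ rounds, some coordinate of $Ax\in\mathbb R^{2k}$ is therefore zero. Every coordinate of $b$ equals $\sum_iL_iD_i/(2\sqrt2\,k)$, which proves the claim.

**(iii) and (iv)** Let $H$ be a Sylvester–Hadamard matrix of the least order $m\ge2\sum_iK_i$. Assign disjoint groups $H_i$ of $2K_i$ columns to the blocks, and set $A_i=L_iH_i/\sqrt{2K_i}$. Each row of $A_i$ has norm $L_i$.

If $\nu_i\le K_i$, the Cauchy–Schwarz inequality gives
$$\|x_i-x_i^*\|^2=\|x_i\|^2-\|x_i^*\|^2\ge\frac{D_i^2}{4K_i}.$$
Since $H^TH=mI$,

$$
\|A(x-x^*)\|_\infty^2\ge\frac1m\|A(x-x^*)\|^2=\sum_i\frac{L_i^2\|x_i-x_i^*\|^2}{2K_i}\ge\frac18\sum_{i:\ \nu_i\le K_i}\Big(\frac{L_iD_i}{K_i}\Big)^2.\tag{25}
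$$

For (iii), we have $k_i\ge1$, so $K_i=\lceil2k_i\rceil$ is at most $3k_i$. Markov's inequality gives $\Pr(\nu_i\le K_i)\ge1/2$. Take square roots in (25) and apply Jensen's inequality to the Euclidean norm. This proves the claim with the constant $1/(6\sqrt8)>1/17$.

For (iv), take $K_i=\lceil2k/N\rceil\le3k/N$. At least $N/2$ blocks have $\nu_i\le K_i$, so the right side of (25) is at least $N/(144k^2)$. ∎
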